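\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[algoruled,linesnumbered]{algorithm2e}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}

\newcommand{\E}{\mathbf{E}}
\newcommand{\p}[1]{\mathbf{P}\left\{#1\right\}}
\newcommand{\Reg}{\textnormal{Regret}}
\newcommand{\hP}{\widehat{P}}
\newcommand{\tP}{\widetilde{P}}
\newcommand{\tz}{\widetilde{z}}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\info}{info}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\KL}{KL}

\title{Multiplayer bandits with arbitrary private feedback:\\ a one-round game determines the regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

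\begin{document}
\maketitle

\begin{abstract}
We consider stochastic bandit problems with several players who cannot communicate. Each player receives a private observation, whose distribution may depend in any way on the unknown model and on the actions of all players. We show that every such problem reduces to a game of one round, in which nature gives the players private hints and the players trade their expected loss against the information they gain. The value of this game is the smallest regret attainable with exponential tails, up to a polynomial in the number of players and logarithmic factors. The upper bound is achieved by a deterministic algorithm, while the lower bound holds even with shared randomness. The same game gives the trade-off between regret and tolerance to corrupted observations. As applications, we obtain square-root regret for contextual multiplayer bandits without collision information and for playing pure equilibria of potential games.
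\end{abstract}

\section{Introduction.}
In a stochastic bandit problem, a player repeatedly chooses an action and sees a random outcome whose distribution she does not know. Her regret is what she loses in comparison with a player who knows the distributions from the start. For a single player there is a general theory of how small the regret can be. Whatever the actions and the feedback are, the answer is governed by a game of one round, in which the player weighs the loss of an action against the information it brings~\cite{rvr,dec}.

No such theory has been available for several players who cannot communicate. In the model studied by Lugosi and Mehrabian~\cite{lm}, which comes from radios sharing a set of channels, players who pull the same arm earn nothing and are not told why. Lugosi and Mehrabian proved that the players can nevertheless learn, and asked how small the regret can be made. This question has since been studied for many kinds of feedback; see the survey~\cite{survey}. Each kind has needed its own coordination protocol. Most lower bounds are borrowed from the centralized problem, and so they do not measure what the lack of communication costs.

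The obstacle to a general theory is a circularity. What a player sees depends on what the others do, and this depends on the noise in their observations. To predict her feedback she must learn something about their noise. What she learns changes her own actions, which the others must then learn in turn. It is not clear that this process ever settles.

We break this circle for all kinds of feedback at once. The paper makes three contributions.
\begin{enumerate}
\item We attach a one-round game to every multiplayer bandit problem, and we give an algorithm whose regret is bounded in terms of the value of this game and the logarithm of the number of models.
\item We prove matching lower bounds, both for algorithms whose regret has exponential tails and for algorithms that tolerate corrupted observations. This gives a decentralized counterpart of the decision--estimation theory, a direction left open by Foster, Foster, Golowich and Rakhlin~\cite{ffgr}.
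\item We analyze the one-round game in three examples. The arguments are short, and none of them involves a communication protocol.
\end{enumerate}

\subsection{Models and results.}
Write $[n]\coloneqq\{1,\dots,n\}$. There are $m\ge1$ players and $T\geq2$ rounds. Player $i$ has a finite set of actions and a finite set of possible observations. A \emph{profile} $a=(a_1,\dots,a_m)$ lists one action for each player. A \emph{problem} consists of a class $\Theta$ of models and, for each model $\theta$ and profile $a$,
\begin{itemize}
\item a loss $\Delta(\theta,a)\in[0,1]$, which the players need not observe, and
\item for each player $i$, a distribution $P_i(\theta,a)$ on her observations.
\end{itemize}
The players know the problem, but not the true model $\theta$. In round $t$ each of them chooses an action on the basis of her own past. If the resulting profile is $a(t)$, player $i$ observes a sample from $P_i(\theta,a(t))$, drawn independently of the other players' samples. We define
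\[
\Reg\coloneqq\sum_{t\in[T]}\Delta(\theta,a(t)).
\]
An algorithm has \emph{shared randomness} if the players can also draw random variables that all of them see. These are independent of the model and of the observations.

For example, in the \emph{collision game} of~\cite{lm} there are $K\ge m$ arms and a model is a vector $\mu\in[0,1]^K$. The mean reward $u_i(\mu,a)$ of player $i$ is $\mu_{a_i}$ if she is alone on her arm and zero otherwise. She observes a bit with this mean. (A reward in $[0,1]$ can be turned into a bit by tossing a coin.) The quantity $m\Delta(\mu,a)$ is the sum of the $m$ largest means minus $\sum_iu_i(\mu,a)$, so our regret is the usual one divided by $m$. Observed collisions, noisy sensing, player-dependent means and interference graphs are obtained by changing $P_i$ and $\Delta$.

For distributions on a finite set, let $h^2(P,Q)\coloneqq\|\sqrt P-\sqrt Q\|^2\le2$ be the squared Hellinger distance, where square roots are taken coordinatewise and the norm is Euclidean. We also study a \emph{corrupted} version of the problem. There, an adversary sees the past and the profile $a(t)$, and then chooses any joint distribution for the observations of round $t$. If its marginals are $P'_{i,t}$, the amount of corruption is the random variable
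\[
C\coloneqq\sum_{t\in[T]}\sum_{i\in[m]}h^2\big(P'_{i,t},P_i(\theta,a(t))\big).
\]

We now define the one-round game.

\begin{definition}[team coefficient]
An \emph{information structure} is a random state $w$, taking finitely many values, which determines a model $\theta(w)\in\Theta$ and a \emph{type} $\tau_i(w)$ for each player $i$. A \emph{plan} $f$ gives an action $f_i(\tau)$ to every type $\tau$ of every player $i$. We write $f(w)$ for the profile $(f_i(\tau_i(w)))_{i\in[m]}$. The \emph{forecast} of type $\tau$ of player $i$ is
\[
\hP_i^{\tau}(f)\coloneqq\E\big[P_i(\theta(w),f(w))\,\big|\,\tau_i(w)=\tau\big].
\]
Put
\[
\cost(f)\coloneqq\E\,\Delta(\theta(w),f(w)),\qquad
\info(f)\coloneqq\sum_{i\in[m]}\E\,h^2\Big(P_i(\theta(w),f(w)),\hP_i^{\tau_i(w)}(f)\Big).
\]
For $\gamma\ge1$, the \emph{team coefficient} of the problem is
\[
d_\gamma\coloneqq\sup\,\min_f\,\{\cost(f)-\gamma\info(f)\},
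\]
where the supremum is over all information structures. Finally, let
\[
D(T)\coloneqq\inf_{\gamma\geq1}\,\{Td_\gamma+\gamma\}.
\]
\end{definition}

In words, nature announces a joint distribution for the model and for $m$ private hints. The team chooses how each player should respond to her hint. It pays its expected loss, and it is credited $\gamma$ for each unit by which the players are surprised. A player may be surprised by the model or by another player's hint, so exploration and signaling earn the same credit. A structure with one state shows that $d_\gamma\geq0$.

We first work under three assumptions, to which we return in Section~\ref{sec:relaxing}.
\begin{description}
\item[Assumption 1.] The class $\Theta$ is finite.
\item[Assumption 2.] The model is the same in every round.
\item[Assumption 3.] The players know $T$.
\end{description}
Logarithms are natural, $O(\cdot)$ hides absolute constants, and $\kappa\coloneqq m^4\log^7T$.

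\begin{theorem}\label{thm:upper}
Fix any problem and any $\gamma\ge1$.

(a) There is a deterministic algorithm such that, for all $\theta\in\Theta$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\Reg\le2Td_\gamma+O\big(\kappa\gamma\log(2|\Theta|/\delta)\big).
\]

(b) In the corrupted problem, there is an algorithm with shared randomness such that, for all $\theta\in\Theta$, all adversaries and all $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\Reg\le2Td_\gamma+O\big(\kappa\gamma\,(\log(2|\Theta|/\delta)+C)\big).
\]
\end{theorem}

The algorithms are not told $\delta$ or $C$. The numbers of actions and observations enter the bounds only through $d_\gamma$. The next theorem, which does not need Assumption 1, shows that the team coefficient cannot be replaced by anything much smaller. We say that a problem has \emph{floor} $\rho>0$ if every $P_i(\theta,a)$ gives each observation probability at least $\rho$.

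\begin{theorem}\label{thm:lower}
Fix any problem and any algorithm, possibly with shared randomness.

(a) Suppose the problem has floor $\rho$. If $B\geq1$ and
\begin{equation}\label{eq:tail}
\p{\Reg>B\log(2/\delta)}\le\delta\qquad\text{for all }\theta\in\Theta\text{ and }\delta\in(0,1),
\end{equation}
then $B\ge D(T)/(7+2\log(1/\rho))$.

(b) If $\E\,\Reg\le A+\gamma\,\E C$ in the corrupted problem, for all models and all adversaries, then $A\ge Td_\gamma$.

(c) Suppose the problem has floor $\rho$. If $\E\,\Reg\le r$ for all models, then $d_\gamma\le2r/T$ for $\gamma=T(2+\log(1/\rho))$.
\end{theorem}

Guarantees of the form~\eqref{eq:tail} are familiar from the single-player literature~\cite{neu}. Define the \emph{tail regret} $B^*(T)$ to be the infimum of those $B\ge1$ for which some algorithm satisfies~\eqref{eq:tail}. The two theorems determine it:
\begin{equation}\label{eq:main}
\frac{D(T)}{7+2\log(1/\rho)}\;\le\;B^*(T)\;\le\;O\big(\kappa\log(2|\Theta|)\big)\,D(T).
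\end{equation}
Since the upper bound is deterministic, shared randomness has no value beyond these factors. A gap of $\log|\Theta|$ is present already in the single-player theory~\cite{dec,fgh}.

The floor is a mild requirement. Given any problem, replace each observation by a uniformly random one with probability $1/T$. This creates a floor, cannot decrease $d_\gamma$ (by the data processing inequality), and is a corruption with $C\le2m$. Hence~\eqref{eq:main} holds for the perturbed problem, with $D(T)$ computed from the original one.

Theorem~\ref{thm:upper}(b) also covers players who occasionally disobey. If somebody departs from her prescribed action in $N$ of the rounds, the run is a corrupted one with $C\le2mN$, and the total loss changes by at most $N$.

Our last theorem analyzes three examples. Write $(j,a_{-i})$ for the profile $a$ with its $i$th action replaced by $j$. Payoff functions $u_1,\dots,u_m$ have a \emph{potential} $\Psi$ if every change of action by a single player $i$ changes $u_i$ and $\Psi$ by the same amount~\cite{ms}.

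\begin{theorem}\label{thm:examples}
(a) Suppose each model is a game with a potential, with at most $K$ actions per player and payoffs $u_i(\theta,a)\in[0,1]$. Let player $i$ observe a bit with mean $u_i(\theta,a)$, and let
\[
\Delta(\theta,a)=\frac1m\sum_{i\in[m]}\Big(\max_ju_i(\theta,(j,a_{-i}))-u_i(\theta,a)\Big).
\]
Then $d_\gamma\le K/(4\gamma)$.

(b) In the collision game, $d_\gamma\le83K/\gamma$.

(c) Suppose two players choose between two arms with means $\frac12\pm\theta$, where $|\theta|\le\frac14$. Each observes an independent bit with the mean of her arm. The team earns the mean of an arm if both choose it and nothing if they choose differently, and $\Delta$ is the shortfall from $\frac12+|\theta|$. Then $d_\gamma$ is of order $\gamma^{-1/3}$, so $D(T)$ is of order $T^{3/4}$.
\end{theorem}

In parts (a) and (b), tuning $\gamma$ in Theorem~\ref{thm:upper} for a given $\delta$ yields
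\begin{equation}\label{eq:sqrt}
\Reg=O\Big(\sqrt{\kappa KT\log(2|\Theta|/\delta)}\Big).
\end{equation}
(If the best $\gamma$ is below $1$, this follows from $\Reg\le T$.) In part (a), each player thus does nearly as well as if she had known, in every round, the actions the others were about to take. In Section~\ref{sec:contexts} we extend~\eqref{eq:sqrt} to arbitrary sequences of contexts. Part (c) describes a transmitter and a receiver who must find the better channel without acknowledgments. A central controller would have square-root regret there, so the lack of communication changes the exponent.

The results have three limitations. First, the algorithm is not computationally efficient: it keeps track of a number of scenarios that is exponential in $mT$. Second, the players have distinct labels, whereas those of~\cite{lm} do not. Third, \eqref{eq:main} concerns the tail regret. The expected regret can be much smaller, even for one player, if rare catastrophes are accepted~\cite{szz}. For the expected regret we have only the polynomial relation given by Theorems~\ref{thm:upper}(a) and~\ref{thm:lower}(c). In particular, a problem with a finite class and a floor admits sublinear expected regret if and only if $d_\gamma\to0$.

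Section~\ref{sec:related} discusses earlier work. Sections~\ref{sec:upper} and~\ref{sec:lower} contain the proofs of Theorems~\ref{thm:upper} and~\ref{thm:lower}. Section~\ref{sec:relaxing} treats Assumptions 1--3, and Section~\ref{sec:examples} proves Theorem~\ref{thm:examples}.

\section{Related work.}\label{sec:related}

\subsection{Particular multiplayer models.}
For the collision game, Lugosi and Mehrabian~\cite{lm} proved a logarithmic gap-dependent bound. They also proved square-root bounds when a lower bound on the $m$th largest mean is known or the players may leave. Boursier and Perchet~\cite{sic} used deliberate collisions to send messages, and Huang, Combes and Trinh~\cite{hct} did so with neither collision information nor a lower bound on the means. Adversarial rewards were studied in~\cite{blps}, and Gan~\cite{gan} recently obtained total expected regret $O(m^{3/2}\sqrt{KT}\log^2(KmT))$ for labeled players against an oblivious adversary. The square-root rate in the plain collision game is therefore known, with better dependence on $m$ and $K$ than we obtain. Theorem~\ref{thm:examples}(b) adds the guarantees for contexts, tails and corruptions.

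Bubeck, Budzinski and Sellke~\cite{bb,bbs} showed how to coordinate without any collisions, and Liu and Sellke~\cite{ls} determined the gap-dependent guarantees that are possible when collisions carry no information. The lower bounds of~\cite{bb,ls} are among the few that are specific to decentralization.

Learning equilibria from one's own payoffs goes back at least to regret testing~\cite{fy,gl}, and anti-coordination games were treated in~\cite{lm}. For congestion games, Cui, Xiong, Fazel and Du~\cite{cui} obtained Nash regret of order $\sqrt T$ with a central controller and $T^{5/6}$ without one. For potential games, Dong, Wang and Yu~\cite{dong} obtained $T^{4/5}$. These decentralized algorithms are far more practical than ours, and they do not need a class of models.

\subsection{General theories.}
For $m=1$, the team coefficient is a Bayesian form of the decision--estimation coefficient of Foster, Kakade, Qian and Rakhlin~\cite{dec}, which is related to the information ratio~\cite{rvr,lattimore}; see~\cite{fgh} for refinements. Theorem~\ref{thm:upper} has the same shape as the single-player bound of~\cite{dec}, including the linear dependence on $\log|\Theta|$. The theory was extended to many agents in~\cite{ffgr}, with a central learner who sees all observations and chooses all actions. Tails of the regret were used to prove lower bounds for adversarial single-player problems in~\cite{frss}. A trade-off between regret and unknown corruption appears for linear bandits in~\cite{bogunovic}. We know of no earlier characterization for decentralized players with general feedback.

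\subsection{Sources of the techniques.}
The one-round game is a team decision problem in the sense of Radner~\cite{radner}. Letting all types of all players act together, while their beliefs are refined over time, is in the spirit of Jordan~\cite{jordan}, whose players see each other's actions. Our hash is a variant of the locality-sensitive hash of~\cite{lsh}. Rounding at random to hide sampling noise is standard in replicable learning~\cite{ilps}, and checking the past on all time scales recalls interactive coding~\cite{schulman}. The private estimator is the soft-Bayes rule of~\cite{oll}. Section~\ref{sec:examples} uses inverse gap weighting~\cite{al,fr} and a chain of overlapping types as in Rubinstein's electronic mail game~\cite{rubinstein}. The main new step is the proof that the noise absorbed by the players is a small fraction of what they have to learn.

\section{Proof of Theorem~\ref{thm:upper}.}\label{sec:upper}
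We prove part (b) and then deduce part (a). Each player keeps a string of bits, called her \emph{record}, and her actions depend on her observations only through it. Records are never transmitted. A \emph{scenario} lists a model and all $m$ records, so it determines what everybody plays. If the true scenario has a description of length $H$, a player can predict her feedback with total error about $H$. We choose the bits so that nearly all of them are what they would have been without noise, and only the exceptions need to be described. An error of about $H$ will produce so few exceptions that they account for at most about half of $H$. This forces $H$ to be small.

We use the following standard facts.

\begin{proposition}\label{prop:tools}
Let $(\mathcal F_t)$ be a filtration and let $x\geq0$. All sums below are finite.

(a) Let $X_t>0$ be adapted, and suppose $\E[X_t\mid\mathcal F_{t-1}]\le e^{c_t}$ with $c_t$ being $\mathcal F_{t-1}$-measurable. Then $\sum\log X_t\le\sum c_t+x$ with probability at least $1-e^{-x}$.

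(b) Let $Y_t\in[0,b]$ be adapted and put $\overline Y_t=\E[Y_t\mid\mathcal F_{t-1}]$. Each of the inequalities $\sum Y_t\le2\sum\overline Y_t+bx$ and $\sum\overline Y_t\le2\sum Y_t+2bx$ holds with probability at least $1-e^{-x}$.

(c) If $\p{Y>B\log(2/\delta)}\le\delta$ for all $\delta\in(0,1)$, then $\E e^{Y/(2B)}\le3$.
\end{proposition}
\begin{proof}
Part (a) is Markov's inequality for $\prod X_te^{-c_t}$. Part (b) follows by taking $X_t=e^{\pm Y_t/b}$, since $e^y\le1+2y$ and $e^{-y}\le1-y/2$ on $[0,1]$. For (c), integrate the bound $\p{Y>r}\le2e^{-r/B}$.
\end{proof}

\subsection{The algorithm.}
Set
\[
\ell\coloneqq\lceil\log_2T\rceil+1,\qquad\beta\coloneqq2^{-\ell}\le\frac1{2T},\qquad R\coloneqq2800\,m\,\ell^{5/2}.
\]
A \emph{dyadic interval} is a subset of $[T]$ of the form $\{(k-1)2^j+1,\dots,k2^j\}$ with $k\ge1$ and $j\ge0$. There are at most $2T$ of them, each round lies in at most $\ell$ of them, and each interval of rounds is a disjoint union of at most $2\ell$ of them.

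A \emph{random hash} $\varphi$ on a Euclidean space is built from three independent ingredients. Draw a standard Gaussian vector $g$. Draw $\xi$ uniformly from $[0,1]$, and cut the real line at the points $\pm(k+\xi)R$ for $k=1,2,\dots$. Give each piece an independent fair bit. Then $\varphi(z)$ is the bit of the piece containing $\langle g,z\rangle$. Note that there is no cut in $(-R,R)$.

\begin{lemma}\label{lem:hash}
Let $z,z'$ be fixed vectors.

(a) If $\|z-z'\|\ge8R$, then $\p{\varphi(z)\neq\varphi(z')}\ge1/4$.

(b) We have $\p{\varphi(z)\ne\varphi(z')}\le\|z-z'\|\,(\|z\|+\|z'\|)/R^2$.
\end{lemma}
\begin{proof}
Put $y=\langle g,z\rangle$ and $y'=\langle g,z'\rangle$. In (a), $|y-y'|>4R$ with probability at least $1/2$. No piece is longer than $4R$, and two different pieces get different bits with probability $1/2$.

For (b), condition on $g$. The expected number of cuts between $y$ and $y'$ is at most $|y-y'|/R$, and it is zero unless $|y|+|y'|\ge R$. Hence it is at most $|y-y'|(|y|+|y'|)/R^2$. Take expectations and apply the Cauchy--Schwarz inequality.
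\end{proof}

The algorithm has a public part and a private part. The public part uses only the shared randomness, so every player can carry it out by herself.

\paragraph{The public part.}
Let $W_t$ be the set of all scenarios $w=(\theta,\sigma_1,\dots,\sigma_m)$ in which $\theta\in\Theta$ and each record $\sigma_i$ has one bit for every dyadic interval ending before round $t$. We regard $\sigma_i$ as the type of player $i$. We maintain a distribution $Q_t$ with full support on $W_t$, starting with the uniform distribution on $W_1=\Theta$.

For a plan $f$ on $W_t$, let $\hP_i^{\sigma}(f)$ be the forecasts in the information structure with distribution $Q_t$, and put
\[
\err_t(w,f)\coloneqq\sum_{i\in[m]}h^2\Big(P_i(\theta(w),f(w)),\hP_i^{\sigma_i(w)}(f)\Big).
\]

\begin{lemma}\label{lem:plan}
There is a distribution $p_t$ on plans such that, for every $w\in W_t$,
\[
\E_{f\sim p_t}\big[\Delta(\theta(w),f(w))-4\gamma\err_t(w,f)\big]\le d_\gamma.
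\]
\end{lemma}
\begin{proof}
Let $P$ be a random distribution and $P_0$ a fixed one. Since $h^2(\cdot,P_0)$ is convex,
\[
\E h^2(P,\E P)\le2\E h^2(P,P_0)+2h^2(\E P,P_0)\le4\E h^2(P,P_0).
\]
Let $\nu$ be any distribution on $W_t$. Applying this inequality conditionally on each type shows that, in the information structure with distribution $\nu$, every plan satisfies $\info(f)\le4\E_{w\sim\nu}\err_t(w,f)$. By the definition of $d_\gamma$, for some plan the expression in brackets has $\nu$-average at most $d_\gamma$. The lemma now follows from the minimax theorem for matrix games.
\end{proof}

At the start of round $t$, the players draw a plan $f_t$ from $p_t$. For $s\le t$, a scenario $w\in W_t$ can be truncated to a scenario in $W_s$. We write $P^w_{i,s}$ and $\hP^w_{i,s}$ for the observation distribution and the forecast of player $i$ in this truncation, under the plan $f_s$. The forecast depends on $w$ only through $\sigma_i(w)$.

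After the observations of round $t$, the players draw a fresh hash $\varphi_{i,I}$ for every player $i$ and every dyadic interval $I$ ending at $t$. The \emph{predicted bit} of a scenario $w\in W_t$ for the pair $(i,I)$ is $\varphi_{i,I}(z^w_{i,I})$, where
\[
z^w_{i,I}\coloneqq\Big(\sqrt{P^w_{i,s}}-\sqrt{\hP^w_{i,s}}\Big)_{s\in I}.
\]
To define $Q_{t+1}$, draw $w$ from $Q_t$, flip each of its new predicted bits independently with probability $\beta$, and append the resulting bits to the records.

\paragraph{The private part.}
Player $i$ plays the action that $f_t$ gives to her actual record. We write $\hP_{i,t}$ for the forecast of this record. She also keeps her own distribution $\pi_{i,t}$ on $W_t$, with $\pi_{i,1}=Q_1$, and forms the \emph{estimate}
\[
\tP_{i,t}\coloneqq\sum_{w\in W_t}\pi_{i,t}(w)P^w_{i,t}.
\]
For each dyadic interval $I$ ending at $t$, she appends to her record the bit $\varphi_{i,I}(\tz_{i,I})$, where
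\[
\tz_{i,I}\coloneqq\Big(\sqrt{\tP_{i,s}}-\sqrt{\hP_{i,s}}\Big)_{s\in I}.
\]
If she observed $o$ in round $t$, then for every $w\in W_t$ and every extension $w'\in W_{t+1}$ of $w$ she sets
\begin{equation}\label{eq:update}
\pi_{i,t+1}(w')\coloneqq\pi_{i,t}(w)\cdot\frac{P^w_{i,t}(o)+\tP_{i,t}(o)}{2\tP_{i,t}(o)}\cdot\frac{Q_{t+1}(w')}{Q_t(w)}.
\end{equation}
This is again a distribution with full support. If $\tP_{i,t}(o)=0$, then $P^w_{i,t}(o)=0$ for all $w$, and we take the middle factor to be $1$. Algorithm~\ref{alg} summarizes the procedure.

\begin{algorithm}
\caption{the algorithm of player $i$ for Theorem~\ref{thm:upper}(b)}\label{alg}
\DontPrintSemicolon
\KwIn{the problem, number of rounds $T$, parameter $\gamma$}
$\sigma_i\longleftarrow$ empty record; $Q_1,\pi_{i,1}\longleftarrow$ uniform distribution on $\Theta$\;
\For{$t\longleftarrow1$ \KwTo $T$}{
draw $f_t$ from $p_t$ \tcp*[h]{shared randomness}\;
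compute the forecast $\hP_{i,t}$ and the estimate $\tP_{i,t}$\;
play the action that $f_t$ gives to $\sigma_i$, and receive an observation\;
draw the hashes of round $t$ and compute $Q_{t+1}$ \tcp*[h]{shared randomness}\;
\lForEach{dyadic interval $I$ ending at $t$}{append $\varphi_{i,I}(\tz_{i,I})$ to $\sigma_i$}
compute $\pi_{i,t+1}$ from~\eqref{eq:update}\;
}
\end{algorithm}

\subsection{Bounding the forecast error.}
Let $w_t\in W_t$ be the true scenario, made of the true model and the actual records. Then $a(t)=f_t(w_t)$, and we write $P_{i,t}\coloneqq P_i(\theta,a(t))$. Call a bit of an actual record an \emph{exception} if it differs from the predicted bit of the true scenario, and let $G$ be the total number of exceptions. Put $H\coloneqq-\log Q_{T+1}(w_{T+1})$. An exception contributes $\log(1/\beta)\le\ell$ to $H$. Each of the at most $2mT$ other bits contributes $-\log(1-\beta)\le1/T$. Hence
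\begin{equation}\label{eq:H}
H\le\log|\Theta|+2m+\ell G.
\end{equation}
We split the forecast error of player $i$ into
\[
U_i\coloneqq\sum_{t\in[T]}h^2(P_{i,t},\tP_{i,t})\qquad\text{and}\qquad V_i\coloneqq\sum_{t\in[T]}h^2(\tP_{i,t},\hP_{i,t}).
\]
Lemmas~\ref{lem:U} and~\ref{lem:V} bound $U_i$ and $V_i$ in terms of $H$. Lemma~\ref{lem:G} bounds $G$ in terms of $U_i$ and $V_i$. Throughout, $x\ge1$ is fixed.

\begin{lemma}\label{lem:U}
For each $i$, with probability at least $1-e^{-x}$ we have $U_i\le80(H+C+x)$.
\end{lemma}
\begin{proof}
Fix a round $t$ and condition on everything that precedes its observations. Abbreviate $P=P_{i,t}$, $\tP=\tP_{i,t}$ and $P'=P'_{i,t}$. Let $M=(P+\tP)/2$ and $X(o)=\sqrt{\tP(o)/M(o)}\le\sqrt2$, with $X(o)=1$ if $M(o)=0$. Put $c=h^2(P',P)$ and $b^2=h^2(\tP,M)=\E_M(X-1)^2$.

We have $P=(2-X^2)M$ and $\E_M[X^2-1]=0$. The identity
\[
(2-X^2)(X-1)=\tfrac12(X^2-1)-(X-1)^2\big(X+\tfrac32\big)
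\]
therefore gives $\E_P[X-1]\le-\frac32b^2$. Next, write $P'-P=2\sqrt P(\sqrt{P'}-\sqrt P)+(\sqrt{P'}-\sqrt P)^2$. Using the Cauchy--Schwarz inequality, $P\le2M$ and $X-1\le\frac12$, we get
\[
\E_{P'}[X-1]-\E_P[X-1]\le2\sqrt{2b^2c}+\frac c2\le\frac{b^2}2+5c.
\]
Coordinatewise, $|P-\tP|=2|M-\tP|$ and $\sqrt M+\sqrt{\tP}\le2(\sqrt P+\sqrt{\tP})$, so $h^2(P,\tP)\le16b^2$. Altogether,
\[
\E_{P'}X\le1-b^2+5c\le\exp\big(-h^2(P,\tP)/16+5c\big).
\]

Let $X_t$ be the value of $X$ at the actual observation of round $t$. By Proposition~\ref{prop:tools}(a), with probability at least $1-e^{-x}$ we have $\sum_t\log X_t\le-U_i/16+5C+x$. On the other hand, \eqref{eq:update} gives $1\ge\pi_{i,T+1}(w_{T+1})=e^{-H}\prod_tX_t^{-2}$, so $\sum_t\log X_t\ge-H/2$. Thus $U_i\le8H+80C+16x$.
\end{proof}

The next lemma says that the record retains enough of the estimate. The reason is that a scenario that stays far from the estimate keeps predicting wrong bits, and so loses its weight.

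\begin{lemma}\label{lem:V}
For each $i$, with probability at least $1-e^{-x}$ we have $V_i\le1200\,\ell R^2(H+x)$.
\end{lemma}
\begin{proof}
Let $S_t\subseteq W_t$ be the set of scenarios in which player $i$ has her actual record. For $w\in S_t$ and $s\le t$, put $e_s(w)=h^2(P^w_{i,s},\tP_{i,s})$. Such a scenario has $\hP^w_{i,s}=\hP_{i,s}$, so for every dyadic interval $I$ ending at $t$,
\begin{equation}\label{eq:distance}
\|z^w_{i,I}-\tz_{i,I}\|^2=\sum_{s\in I}e_s(w).
\end{equation}

We give each $w\in S_t$ a starting time $r(w)$, equal to $1$ when $t=1$. Say that $w$ is \emph{due} in round $t$ if some dyadic interval $I\subseteq[r(w),t]$ ending at $t$ has $\sum_{s\in I}e_s(w)\ge64R^2$. The extensions of $w$ get starting time $t+1$ if $w$ is due, and $r(w)$ otherwise. The \emph{debt} of $w\in S_t$ is
\[
q_t(w)\coloneqq\sum_{s=r(w)}^{t-1}e_s(w).
\]
The range of this sum is a disjoint union of at most $2\ell$ dyadic intervals. Each of them contributes less than $64R^2$, because the starting time was not reset at its end. So $q_t(w)+e_t(w)\le130\ell R^2$. With $\lambda\coloneqq1/(1040\,\ell R^2)$, this reads
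\begin{equation}\label{eq:debt}
\lambda\,(q_t(w)+e_t(w))\le1/8.
\end{equation}

Consider the potential
\[
\Phi_t\coloneqq\sum_{w\in S_t}Q_t(w)\,(1-\lambda q_t(w)).
\]
Condition on everything that precedes the hashes of round $t$. This fixes the vectors in~\eqref{eq:distance} and the set of due scenarios. We claim that the extensions of any $w\in S_t$ contribute at most $Q_t(w)(1-\lambda q_t(w)-\lambda e_t(w))$ to $\Phi_{t+1}$ in expectation. If $w$ is not due, this holds because its extensions have total weight $Q_t(w)$, and those in $S_{t+1}$ have debt $q_t(w)+e_t(w)$. Suppose $w$ is due. By~\eqref{eq:distance} and Lemma~\ref{lem:hash}(a), with probability at least $1/4$ one of its predicted bits differs from the corresponding actual bit of player $i$. In that case its extensions in $S_{t+1}$ have total weight at most $\beta Q_t(w)$. Their expected contribution is therefore at most $(\frac34+\frac\beta4)Q_t(w)\le\frac78Q_t(w)$, and the claim follows from~\eqref{eq:debt}.

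The forecast $\hP_{i,t}$ is the $Q_t$-average of $P^w_{i,t}$ over $S_t$. By convexity,
\[
\sum_{w\in S_t}Q_t(w)e_t(w)\ge Q_t(S_t)\,h^2(\hP_{i,t},\tP_{i,t})\ge\Phi_t\,h^2(\hP_{i,t},\tP_{i,t}).
\]
Hence the conditional expectation of $\Phi_{t+1}/\Phi_t$ is at most $\exp(-\lambda h^2(\hP_{i,t},\tP_{i,t}))$. Since $\Phi_1=1$, Proposition~\ref{prop:tools}(a) gives $\log\Phi_{T+1}\le-\lambda V_i+x$ with probability at least $1-e^{-x}$. The true scenario belongs to $S_{T+1}$, so $\Phi_{T+1}\ge\frac78e^{-H}$. Thus $\lambda V_i\le H+x+\log(8/7)$, which implies the lemma because $x\ge1$.
\end{proof}

\begin{lemma}\label{lem:G}
With probability at least $1-e^{-x}$,
\[
G\le x+\frac{2\ell}{R^2}\sum_{i\in[m]}\big(2\sqrt{U_iV_i}+U_i\big).
\]
\end{lemma}
\begin{proof}
For a dyadic interval $I$ ending at $t$, let $\varepsilon_{i,I}=\|z^{w_t}_{i,I}-\tz_{i,I}\|$. Both vectors are determined before $\varphi_{i,I}$ is drawn. By Lemma~\ref{lem:hash}(b), the conditional probability of an exception at $(i,I)$ is at most $\varepsilon_{i,I}(2\|\tz_{i,I}\|+\varepsilon_{i,I})/R^2$. Each round lies in at most $\ell$ dyadic intervals, so
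\[
\sum_I\varepsilon_{i,I}^2\le\ell U_i\qquad\text{and}\qquad\sum_I\|\tz_{i,I}\|^2\le\ell V_i.
\]
By the Cauchy--Schwarz inequality, the conditional probabilities for player $i$ add up to at most $\ell(2\sqrt{U_iV_i}+U_i)/R^2$. Reveal the hashes one at a time and apply Proposition~\ref{prop:tools}(b).
\end{proof}

The powers of $R$ in these lemmas are what breaks the circle. Coarser hashes make $V_i$ grow like $R^2$, but they leave $U_i$ alone, so the number of exceptions per unit of $H$ falls like $1/R$.

\subsection{Completing the proof.}
\begin{proof}[Proof of Theorem~\ref{thm:upper}(b)]
Let $x=\log((2m+3)/\delta)$ and $Z=H+C+x$. Assume that the $2m+1$ inequalities of Lemmas~\ref{lem:U}--\ref{lem:G} hold. Then $U_i\le80Z$ and $V_i\le1200\ell R^2Z$, so
\[
G\le x+\frac{2m\ell}{R^2}\big(620\sqrt\ell\,R+80\big)Z\le x+\frac{1400\,m\,\ell^{3/2}}{R}\,Z=x+\frac Z{2\ell}.
\]
Substituting this into~\eqref{eq:H} gives $Z\le\log|\Theta|+2m+(\ell+1)x+C+Z/2$. Since $Z$ is finite,
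\[
Z=O\big(m\ell\,(\log(2|\Theta|/\delta)+C)\big).
\]
By the triangle inequality for $h$,
\begin{equation}\label{eq:error}
\sum_{t\in[T]}\err_t(w_t,f_t)\le2\sum_{i\in[m]}(U_i+V_i)=O(m\ell R^2Z)=O\big(\kappa\,(\log(2|\Theta|/\delta)+C)\big).
\end{equation}

The scenario $w_t$ is determined before $f_t$ is drawn. Let $\overline\Delta_t$ and $\overline e_t$ be the conditional expectations of $\Delta(\theta,a(t))$ and $\err_t(w_t,f_t)$ just before this draw. Lemma~\ref{lem:plan} gives $\overline\Delta_t\le d_\gamma+4\gamma\overline e_t$. Since $\err_t\le2m$, Proposition~\ref{prop:tools}(b) shows that, except with probability $2e^{-x}$,
\[
\Reg\le2\sum_t\overline\Delta_t+x\le2Td_\gamma+8\gamma\Big(2\sum_t\err_t(w_t,f_t)+4mx\Big)+x.
\]
Together with~\eqref{eq:error}, this is the required bound. The total failure probability is at most $(2m+3)e^{-x}=\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}(a)]
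Apply part (b) with $C=0$. By Proposition~\ref{prop:tools}(c), there is $B=O(\kappa\gamma)$ such that, with $A=2Td_\gamma+B\log|\Theta|$,
\[
\sum_{\theta\in\Theta}\E_\theta\exp\Big(\frac{\Reg-A}{2B}\Big)\le3|\Theta|.
\]
The shared randomness has the same distribution under all models. So it has a value for which the same inequality holds conditionally. Fix this value in advance. The algorithm is now deterministic, and by Markov's inequality, for every $\theta$ and $\delta$ its regret exceeds $A+2B\log(3|\Theta|/\delta)$ with probability at most $\delta$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}.}\label{sec:lower}
For one player, a standard way to prove a lower bound is to run the algorithm against a reference model~\cite{dec}. We do this with one copy of the algorithm for each type, and we show each copy only what its type expects to see.

Fix an information structure and $\gamma\geq1$, and let $d=\min_f\{\cost(f)-\gamma\info(f)\}$. The \emph{reference process} has a copy of player $i$'s algorithm for every type $\tau$ of every player $i$. All copies see the same shared randomness, and each has its own private coins. In round $t$, the actions chosen by the copies form a plan $f_t$. The copy $(i,\tau)$ then receives an independent sample from the forecast $\hP_i^\tau(f_t)$. This process makes no use of the realized state. For each state $w$, define
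\[
\Reg(w)\coloneqq\sum_t\Delta(\theta(w),f_t(w)),\qquad
C(w)\coloneqq\sum_t\sum_ih^2\Big(P_i(\theta(w),f_t(w)),\hP_i^{\tau_i(w)}(f_t)\Big).
\]
For every run of the process, the average of $\Reg(w)-\gamma C(w)$ over the random state is $\sum_t(\cost(f_t)-\gamma\info(f_t))\ge Td$. Hence there is a state $w$ with
\begin{equation}\label{eq:reference}
\E_{\mathrm{ref}}\,\Reg(w)\ge Td+\gamma\,\E_{\mathrm{ref}}\,C(w).
\end{equation}
Fix this state, and call the $m$ copies $(i,\tau_i(w))$ the \emph{real} ones.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Let the true model be $\theta(w)$, and identify the players with the real copies. The adversary simulates all other copies. Once he has seen the players' actions he knows $f_t$, and he draws their observations from the forecasts. The resulting run is the reference process, its regret is $\Reg(w)$, and its corruption is $C(w)$. So~\eqref{eq:reference} gives $A\ge Td$. Take the supremum over information structures.
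\end{proof}

The other two parts follow from the next lemma.

\begin{lemma}\label{lem:moment}
Suppose the problem has floor $\rho$. If $b\geq1$ and an algorithm satisfies $\E_\theta\,e^{\Reg/b}\le e^c$ for all $\theta$, then $Td_\gamma\le bc$ for $\gamma=b(2+\log(1/\rho))$.
\end{lemma}
\begin{proof}
Fix an information structure and a state $w$ as in~\eqref{eq:reference}. Modify the reference process by giving the real copies independent samples from $P_i(\theta(w),f_t(w))$, and leave the rule for the other copies unchanged. In the modified process, the real copies perform an uncorrupted run under $\theta(w)$.

We use the inequality $\KL(P\|Q)\le(2+\log V)\,h^2(P,Q)$ for the Kullback--Leibler divergence, valid whenever $P\le VQ$ coordinatewise~\cite[Lemma~4]{yb}. Here we may take $V=1/\rho$. By the chain rule, the divergence of the reference process from the modified one is at most $(2+\log(1/\rho))\,\E_{\mathrm{ref}}C(w)$. The variational inequality $\E_PY\le\log\E_Qe^Y+\KL(P\|Q)$, applied to $Y=\Reg(w)/b$, now gives
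\[
\E_{\mathrm{ref}}\,\Reg(w)\le bc+\gamma\,\E_{\mathrm{ref}}\,C(w).
\]
Comparing with~\eqref{eq:reference}, we find $Td\le bc$. Take the supremum over information structures.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a) and (c)]
In part (a), Proposition~\ref{prop:tools}(c) lets us apply Lemma~\ref{lem:moment} with $b=2B$ and $c=\log3$. Thus
\[
D(T)\le2B\log3+2B(2+\log(1/\rho))\le B\,(7+2\log(1/\rho)).
\]
In part (c), $\Reg/T\in[0,1]$, so $\E e^{\Reg/T}\le1+2r/T$. Apply the lemma with $b=T$ and $c=2r/T$.
\end{proof}

\section{Relaxing the assumptions.}\label{sec:relaxing}

\subsection{Infinite classes.}
The definition of $d_\gamma$ makes sense for any class, and passing to a subclass cannot increase it. Call $\Theta'\subseteq\Theta$ an \emph{$\eta$-net} if every model has a counterpart in $\Theta'$ whose losses differ from its own by at most $\eta$ and whose observation distributions differ by at most $\eta$ in total variation, for all players and profiles.

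Take $\eta=1/(mT)$. A run under the true model is a run under its counterpart with corruption at most $2$, because $h^2$ is at most twice the total variation distance. The two regrets differ by at most $1$. By the triangle inequality, a further corruption $C$ of the true model amounts to at most $2C+4$ relative to the counterpart. So Theorem~\ref{thm:upper}(b) holds with $|\Theta'|$ in place of $|\Theta|$.

For Theorem~\ref{thm:upper}(a), fix $\delta$ and take $\eta=\delta/(mT)$. The two runs can then be coupled to coincide with probability at least $1-\delta$, so the bound with $|\Theta'|$ holds with probability at least $1-2\delta$.

The collision game has nets with $\log|\Theta'|=O(K\log(2/\eta))$. The problem in Theorem~\ref{thm:examples}(c) has nets with $\log|\Theta'|=O(\log(2/\eta))$ and has floor $1/4$, so its tail regret is $T^{3/4}$ up to logarithmic factors.

\subsection{Contexts and changing environments.}\label{sec:contexts}
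Suppose that before round $t$ all players are shown a context $\omega_t$, which may be chosen adversarially from the past. The model in force is $\psi(\omega_t)$, where $\psi$ is an unknown member of a known finite family $\mathcal G$ of maps from contexts to $\Theta$. The class $\Theta$ itself may be infinite.

Theorem~\ref{thm:upper}(b) then holds with $|\mathcal G|$ in place of $|\Theta|$ and with the same $d_\gamma$. To see this, let a scenario list a map $\psi$ in place of a model, and in round $t$ apply Lemma~\ref{lem:plan} with $\theta(w)=\psi(\omega_t)$. The rest of the proof is unchanged. Indeed, all it uses about the distributions $P^w_{i,t}$ is that they are known to everybody before the observations and hashes of round $t$ are drawn. If the sequence of contexts is known in advance, the proof of part (a) applies as well.

By Theorem~\ref{thm:examples}(b), the contextual collision game therefore has total regret
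\[
O\Big(m^3\log^{7/2}(T)\sqrt{KT\log(2|\mathcal G|/\delta)}\Big)
\]
against the best $m$ arms for each context, with shared randomness and without collision information. Even a single player can be forced to incur $\sqrt{KT\log|\mathcal G|}$, up to logarithmic factors~\cite{agarwal}.

Taking $\omega_t=t$ covers a model from a finite class $\Theta$ that changes at most $S$ times, at unknown moments. Then $\log|\mathcal G|\le(S+1)\log(T|\Theta|)$, so~\eqref{eq:sqrt} grows by a factor of $\sqrt{S+1}$, up to logarithms.

\subsection{Unknown time horizon.}
The players can restart after $2,4,8,\dots$ rounds, choosing a nearly optimal $\gamma$ for each period. The function $D$ is nondecreasing and there are $O(\log T)$ periods. A union bound over the periods shows that the upper bound in~\eqref{eq:main} grows by a factor of at most $O(\log^2T)$.

\section{Proof of Theorem~\ref{thm:examples}.}\label{sec:examples}
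To bound $d_\gamma$ from above, we fix an information structure and construct a random plan $f$, independent of the state, for which $\E[\cost(f)-\gamma\info(f)]$ is small. We will use that two Bernoulli distributions with means $p$ and $q$ satisfy $h^2\ge(p-q)^2$.

\subsection{A stationary random plan.}
Suppose each player has at most $K$ actions and player $i$ observes a bit with mean $u_i(\theta,a)$. Let $v_1(\theta,\cdot),\dots,v_m(\theta,\cdot)$ be any payoff functions that have a potential $\Psi(\theta,\cdot)$, and let $\alpha>0$. For a plan $f$ and a state $w$, abbreviate
\[
v_i=v_i(\theta(w),f(w)),\qquad v_{ij}=v_i\big(\theta(w),(j,f(w)_{-i})\big),
\]
and define $u_i$ and $u_{ij}$ in the same way. A hat on a quantity belonging to player $i$ denotes its conditional expectation given $f$ and $\tau_i(w)$. Let $y_i$ be the unique number larger than $\max_j\widehat v_{ij}$ for which the numbers
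\[
p_{ij}\coloneqq\frac1{\alpha\,(y_i-\widehat v_{ij})}
\]
add up to $1$ over $j$. For every real $z$ we have
\begin{equation}\label{eq:amgm}
z-\frac1{\alpha p_{ij}}\le\frac\alpha4\,p_{ij}z^2.
\end{equation}

\begin{lemma}\label{lem:stationary}
There is a random plan $f$, independent of $w$, such that
\[
\sum_i\E[y_i-v_i]\le\frac{mK}\alpha\qquad\text{and}\qquad\sum_{i,j}\E\big[p_{ij}(u_{ij}-\widehat u_{ij})^2\big]\le m\,\E\info(f).
\]
\end{lemma}
\begin{proof}
Given a plan $f$, let $f^{(i)}$ be the random plan in which every type of player $i$ redraws its action from its distribution $(p_{ij})_j$, while the other players are unchanged. Moving from $f$ to $f^{(i)}$ for a uniformly random $i$ defines a Markov chain on the finite set of plans. Let $f$ have a stationary distribution of this chain.

We have $\sum_jp_{ij}\widehat v_{ij}\ge y_i-K/\alpha$. So passing from $f$ to $f^{(i)}$ increases the expectation of $v_i$, and hence that of $\Psi$, by at least $\E[y_i-v_i]-K/\alpha$. By stationarity, the $m$ increases of $\Psi$ add up to zero. This proves the first inequality.

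When a type of player $i$ draws action $j$, its observation has mean $u_{ij}$ and its forecast has mean $\widehat u_{ij}$. Therefore $\sum_j\E[p_{ij}(u_{ij}-\widehat u_{ij})^2]\le\E\info(f^{(i)})$. By stationarity, the right-hand sides add up to $m\,\E\info(f)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:examples}(a).}
Apply Lemma~\ref{lem:stationary} with $v_i=u_i$ and $\alpha=4\gamma$. Put $b_i=\max_ju_{ij}$. By~\eqref{eq:amgm},
\[
b_i-y_i=\max_j\Big\{u_{ij}-\widehat u_{ij}-\frac1{\alpha p_{ij}}\Big\}\le\gamma\sum_jp_{ij}(u_{ij}-\widehat u_{ij})^2.
\]
Hence
\[
m\,\E\cost(f)=\sum_i\E[b_i-y_i]+\sum_i\E[y_i-u_i]\le m\gamma\,\E\info(f)+\frac{mK}{4\gamma},
\]
and $d_\gamma\le K/(4\gamma)$. \qed

\subsection{Proof of Theorem~\ref{thm:examples}(b).}
Since $\cost\le1$, we may assume that every plan has $\info\le1/\gamma$. Let $\widehat\mu_{ij}=\E[\mu_j\mid\tau_i(w)]$ and $s_{ij}=(\sqrt{\mu_j}-\sqrt{\widehat\mu_{ij}})^2$. For $k\in[K]$, consider the plan in which player $i$ pulls arm $i+k$ modulo $K$ whatever her type. These $K$ plans have no collisions, and together they put every player on every arm. Consequently,
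\begin{equation}\label{eq:s}
\sum_{i,j}\E s_{ij}\le K/\gamma.
\end{equation}

An equilibrium for the rewards $u_i$ may waste a good arm, so we charge the players for colliding. Let $k_i=\mu_{a_i}-u_i$, which is the mean of player $i$'s arm if she collides and zero otherwise, and let $v_i=u_i-k_i$. These payoffs have the potential
\[
\Psi=2\sum_{j\text{ occupied}}\mu_j-\sum_i\mu_{a_i}.
\]
Take the random plan of Lemma~\ref{lem:stationary} with $\alpha=4\gamma/81$, and again put $b_i=\max_ju_{ij}$.

Match the best $m$ arms with the $m$ players, giving each occupied one to one of its occupants. If player $i$ is matched with her own arm, its mean is $u_i+k_i\le b_i+k_i$. Otherwise she is matched with an unoccupied arm, whose mean is at most $b_i$. Therefore
\begin{equation}\label{eq:social}
m\Delta\le\sum_i(b_i+k_i-u_i)=\sum_i(b_i-y_i)+\sum_i(y_i-v_i).
\end{equation}

Call arm $j$ \emph{free} for player $i$ if no other player pulls it. Let $\widehat k_{ij}=\widehat\mu_{ij}-\widehat u_{ij}$, so that $\widehat v_{ij}=\widehat u_{ij}-\widehat k_{ij}$. Let $\sigma_{ij}^2$ be the conditional variance of $u_{ij}$ given $f$ and $\tau_i(w)$. We claim that whenever $j$ is free for $i$,
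\begin{equation}\label{eq:claim}
\widehat k_{ij}\le4|u_{ij}-\widehat u_{ij}|+4\sigma_{ij}+60s_{ij}+2\widehat s_{ij}.
\end{equation}
We drop the subscripts and consider two cases.

Case 1: $\widehat u\le\widehat\mu/2$. Since the arm is free, $u=\mu$. If $\mu\ge\frac34\widehat\mu$, then $\widehat k\le\widehat\mu\le4(u-\widehat u)$. Otherwise $s\ge(1-\sqrt3/2)^2\,\widehat\mu\ge\widehat k/60$.

Case 2: $\widehat u>\widehat\mu/2$. Let $q$ be the conditional probability that the arm is not free. On that event $|u-\widehat u|=\widehat u$, so $q\widehat u\le\sigma$. Now $\widehat k$ is the conditional expectation of $\mu$ times the indicator of that event, and $\mu\le2\widehat\mu+2s$. Hence $\widehat k\le2q\widehat\mu+2\widehat s\le4\sigma+2\widehat s$. This proves~\eqref{eq:claim}.

Since $K\ge m$, the maximum $b_i$ is attained at a free arm $j$. For this arm,
\[
b_i-y_i=u_{ij}-\widehat u_{ij}+\widehat k_{ij}-\frac1{\alpha p_{ij}}.
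\]
Apply~\eqref{eq:claim} and~\eqref{eq:amgm}, and then add the nonnegative terms for the other arms:
\[
b_i-y_i\le\sum_j\Big(\frac\alpha4\,p_{ij}\big(5|u_{ij}-\widehat u_{ij}|+4\sigma_{ij}\big)^2+60s_{ij}+2\widehat s_{ij}\Big).
\]
The square has conditional expectation at most $81\sigma_{ij}^2$. Combining this with~\eqref{eq:s}, \eqref{eq:social} and Lemma~\ref{lem:stationary}, we obtain
\[
m\,\E\cost(f)\le m\gamma\,\E\info(f)+\frac{62K}\gamma+\frac{81mK}{4\gamma},
\]
and $d_\gamma\le83K/\gamma$. \qed

\subsection{Proof of Theorem~\ref{thm:examples}(c).}
For the upper bound, let $\widehat\theta_i=\E[\theta\mid\tau_i(w)]$ and $\sigma^2=\sum_i\E(\theta-\widehat\theta_i)^2$. Every plan has $\info\ge\sigma^2$. Let $\eta=\gamma^{-1/3}\le1$, and draw a threshold uniformly from $[-\eta,\eta]$. Player $i$ chooses the arm with mean $\frac12+\theta$ if and only if $\widehat\theta_i$ exceeds the threshold. The players choose differently with probability at most $\E|\widehat\theta_1-\widehat\theta_2|/(2\eta)\le\sigma/\eta$. If both choose the worse arm, the loss is $2|\theta|\le2\eta+2|\theta-\widehat\theta_1|$. Hence
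\[
\E[\cost(f)-\gamma\info(f)]\le2\eta+\frac{3\sigma}\eta-\gamma\sigma^2\le2\eta+\frac9{4\gamma\eta^2}\le5\gamma^{-1/3}.
\]

For the lower bound, let $n=\lceil(4\gamma)^{1/3}\rceil$ and let $w$ be uniform on $\{-n,\dots,n\}$. Put
\[
\theta(w)=\frac w{4n^2},\qquad\tau_1(w)=\lfloor w/2\rfloor,\qquad\tau_2(w)=\lceil w/2\rceil.
\]
Each type determines $\theta$ to within $1/(4n^2)$. Bernoulli distributions with means $p,q\in[\frac14,\frac34]$ satisfy $h^2\le2(p-q)^2$, so every plan has $\info\le1/(4n^4)$.

If a plan makes the players choose differently in some state, its cost is at least $1/(2(2n+1))\ge1/(8n)$. Suppose they agree in every state. In any two consecutive states one of the players has the same type, so the same arm is used throughout. That arm is the worse one in $n$ of the states, and the cost is
\[
\frac1{2n+1}\sum_{j=1}^n\frac{2j}{4n^2}\ge\frac1{8n}.
\]
In both cases $\cost-\gamma\info\ge1/(8n)-\gamma/(4n^4)\ge1/(16n)$. So $d_\gamma$ is of order $\gamma^{-1/3}$, and minimizing $T\gamma^{-1/3}+\gamma$ shows that $D(T)$ is of order $T^{3/4}$. \qed

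\end{document}
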